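# Distributionally Robust Optimization with a Covariance Constraint: The Optimal Number of Cutting Planes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cutting plane methods for the Lagrange dual of a distributionally robust optimization (DRO) problem learn the loss function by searching repeatedly for a most violated scenario. We determine how many searches are needed in the worst case when the scenarios form a known finite subset of $\mathbb{R}^k$ and the ambiguity set is defined by $\mathbb{E}_P[\xi\xi^T]\preceq I$ with Slater margin $\delta\in[0,1]$. For normalized convex losses with at most $k$ decision variables, $k\ge3$ and $\epsilon$ below an absolute constant, the number of searches needed for an $\epsilon$-optimal decision is of order
$$k^2\ln\Big(1+\frac{1}{(1+k\delta^2)\epsilon^2}\Big).$$
The lower bound holds for randomized methods and for losses affine in the decision, even if the Lagrange term may be replaced by an arbitrary function of the scenario. It is attained by deterministic methods with ordinary Lagrange multipliers. In the same setting, but with no margin prescribed, the order is $k^2\ln(1/\epsilon)$ for exactly specified mean and covariance and for the ambiguity set of Delage and Ye.

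**Key Words.** Matrix moment constraints, cutting plane methods, oracle complexity, lower bounds, Slater condition

## 1 Introduction

A decision maker who knows only some moments of a random vector may guard against every distribution that is consistent with them. If the loss and the support have suitable structure, the resulting minimax problem can be solved in polynomial time, see Delage and Ye [7]. Otherwise it is usual to dualize the moment constraints and generate scenarios one at a time. Each new scenario costs a global maximization over the support, so it is important to know how many have to be generated.

In this paper, we study this question for the problem
$$\vartheta:=\min_{x\in X}v(x),\qquad v(x):=\max_{P\in\mathcal P}\mathbb{E}_P[f(x,\xi)],\tag{1.1}$$
where $X\subset\mathbb{R}^n$, $\Xi=\{\xi^1,\dots,\xi^N\}\subset\mathbb{R}^k$, and
$$\mathcal P:=\{P\in\mathscr P(\Xi):\ \mathbb{E}_P[\xi\xi^T]\preceq I\}.\tag{1.2}$$
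Here $\mathscr P(\Xi)$ is the set of probability measures on $\Xi$. Any constraint $\mathbb{E}_P[(\xi-\mu)(\xi-\mu)^T]\preceq\Sigma$ with $\Sigma\succ0$ takes this form after an affine change of variables.

Problem (1.1) is the discretized problem of Xu, Liu and Sun [21] for their basic matrix moment constraint [21, Example 2.2]. They examine Slater type conditions, and they apply Kelley's method [11] jointly to the decision and the matrix multiplier [21, Algorithm 3.1]. They give no bound on the number of cuts. In their experiments the method reacts little to the sample size and strongly to the dimension. We ask how much of the dependence on the dimension a better method could remove, and whether the Slater condition makes a difference.

Convergence or finite termination of related schemes is proved by Mehrotra and Papp [14] and by Tian and Zeng [18]. Mutapcic and Boyd [15] and Bertsimas and Cory-Wright [4] give iteration bounds which are exponential in the number of variables. As for lower bounds, Nemirovski and Yudin [16] show that general convex minimization in $D$ variables needs order $D\ln(1/\epsilon)$ cuts, and Braun, Guzmán and Pokutta [6] obtain the same order for randomized methods. Klein and Young [13] prove lower bounds for Dantzig–Wolfe methods with scalar packing or covering constraints; see [8] for recent oracle bounds for such linear programs.

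These lower bounds do not cover (1.1). The matrix multiplier has $k(k+1)/2$ entries, but its coefficient in a cut is $I-\xi\xi^T$, which has only $k$ parameters. Moreover, the classical hard functions conceal their informative cuts behind steeper ones, and a matrix multiplier defeats this device. For instance, if all scenarios have norm $\sqrt k$, then a large multiple of $kI-\bar\xi\bar\xi^T$ forces the search to return $\pm\bar\xi$, for any chosen scenario $\bar\xi$. We are not aware of an earlier matching lower bound for a covariance constraint.

Our contributions are as follows. They concern a known finite set $\Xi$, at most $k$ decision variables, losses normalized as in Assumption 2.1, $k\ge3$ and $\epsilon\le\epsilon_0$, where $\epsilon_0$ is an absolute constant.

- Suppose that the constraint in (1.2) has Slater margin $\delta\in[0,1]$. We construct instances on which every method that learns $f$ through scenario searches needs at least a constant multiple of
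$$\Gamma(k,\delta,\epsilon):=k^2\ln\Big(1+\frac1{(1+k\delta^2)\epsilon^2}\Big)\tag{1.3}$$
searches to find an $\epsilon$-optimal decision (Theorem 3.1). For $\epsilon\le\epsilon_0/k^2$, order $k^2\ln(1/\epsilon)$ searches are needed even to evaluate one worst-case expectation (Theorem 3.2).

- We show that (1.3) is attained throughout this range of parameters, whatever the value of $N$ (Theorem 4.1). Thus a margin below $k^{-1/2}$ does not improve the order of complexity. At fixed accuracy, a larger margin lowers it from $k^2$ to $k/\delta^2$.

- For equality constraints on the mean and covariance, and for the ambiguity set of [7], the complexity is of order $k^2\ln(1/\epsilon)$ when the ambiguity set is only assumed to be nonempty (Corollary 4.1).

We use the following notation. $\mathcal S^k$ is the space of symmetric $k\times k$ matrices with inner product $A\circ B=\operatorname{tr}(AB)$. The symbols $\|A\|$, $\|A\|_F$ and $\|A\|_*$ denote the spectral, Frobenius and nuclear norms. Vectors carry the Euclidean norm, and $e_1,\dots,e_k$ is the standard basis. The letters $c$ and $C$ stand for positive absolute constants which may change from line to line. We take $\epsilon_0:=10^{-9}$ and make no attempt to optimize constants.

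## 2 The Lagrange dual and the scenario oracle

**Assumption 2.1 (Normalization and Slater margin)**

(a) $X\subset\mathbb{R}^n$ is compact and convex, with nonempty interior and diameter at most $\sqrt k$, and $n\le k$.

(b) For each $\xi\in\Xi$, $f(\cdot,\xi)$ is convex and differentiable, with $0\le f\le1$ and $\|\nabla_xf\|\le1$ on $X$.

(c) There is $P_0\in\mathscr P(\Xi)$ with $\mathbb{E}_{P_0}[\xi\xi^T]\preceq(1-\delta)I$.

For $\delta>0$, condition (c) quantifies the Slater condition. For $\delta=0$ it says only that $\mathcal P\ne\emptyset$. The dual problem [21, (3.29)] is to minimize
$$h(x,\Lambda):=\max_{\xi\in\Xi}\{f(x,\xi)-\xi^T\Lambda\xi\}+\operatorname{tr}\Lambda\tag{2.4}$$
over $x\in X$ and $\Lambda\succeq0$.

**Lemma 2.1 (Duality and size of the multiplier)** *Under Assumption 2.1, $v(x)=\inf_{\Lambda\succeq0}h(x,\Lambda)$. If $\delta>0$, then there are $x^*\in X$ and $\Lambda^*\succeq0$ with $h(x^*,\Lambda^*)=\vartheta$ and $\operatorname{tr}\Lambda^*\le1/\delta$.*

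**Proof.** The first claim follows from the minimax theorem, because $\mathscr P(\Xi)$ is a compact simplex. Averaging in (2.4) with respect to $P_0$ gives $h(x,\Lambda)\ge\delta\operatorname{tr}\Lambda$. Hence the minimum is attained when $\delta>0$, and $\vartheta\le1$ gives the bound on the trace. ■

**Definition 2.1 (Scenario oracle)** A *call* consists of a point $x\in X$ and a function $\varphi:\Xi\to\mathbb{R}$. The answer is the first scenario $\xi$ in the list $\xi^1,\dots,\xi^N$ which maximizes $f(x,\xi)-\varphi(\xi)$, together with the function $f(\cdot,\xi)$. The call is *Lagrangian* if $\varphi(\xi)=\xi^T\Lambda\xi$ with $\Lambda\succeq0$.

A *method* knows $X,\Xi,\delta,\epsilon$, may use randomness and unlimited computation, and learns about $f$ only through calls. Let $T^*(k,\delta,\epsilon)$ be the least $T$ for which some method, on every instance satisfying Assumption 2.1, makes at most $T$ calls and returns a point $\hat x\in X$ such that $v(\hat x)\le\vartheta+\epsilon$ with probability at least $2/3$.

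Each iteration of [21, Algorithm 3.1] makes one Lagrangian call, as does each iteration of a bundle or level method for (2.4). General calls are the analogue of demand queries in auction theory [5]. They include evaluation of $f$ at a chosen scenario. A step that returns the $j$ most violated scenarios can be simulated by $j$ general calls.

## 3 A lower bound on the number of cuts

The instances below consist of many small parts, each supported on three coordinates. Every part hides a word of $L$ letters, and its effect on the optimal decision becomes visible only when the whole word is known. We arrange that a call discloses at most three letters on average.

Reading hidden words prefix by prefix follows the string guessing approach of [6]. Dividing the information between two families, in order to resist a strong oracle, is an idea familiar from [20]. The ingredients specific to our problem are Lemma 3.1 (iii) and its realization by a covariance constraint.

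### 3.1 A family of hidden lines

Consider the lines
$$q_{-1}(y)=y+1,\qquad q_0(y)=-2y,\qquad q_1(y)=y-1.$$
They sum to zero and satisfy $|q_r(y)|\le2|y|+1$. Near $y=r$, the line $q_r$ lies between the other two:
$$\max_{r'}\tau q_{r'}(y)\ge\tau q_r(y)+\tfrac23\qquad\text{if }|y-r|\le\tfrac19,\ \tau=\pm1.\tag{3.5}$$
This can be read off from $q_{-1}-q_0=1+3y$, $q_0-q_1=1-3y$ and $q_{-1}-q_1=2$.

Fix an integer $L\ge1$ and put $H:=10^{-3}$. For a word $w$ over $\{-1,0,1\}$ of length $|w|\le L$, let $w^{(j)}$ denote its prefix of length $j$, and define
$$z(w):=\sum_{j=1}^{|w|}w_j10^{1-j},\qquad \ell_w(z):=\sum_{j=1}^{|w|}H^{j-1}q_{w_j}\Big(10^{j-1}\big(z-z(w^{(j-1)})\big)\Big).$$
Write $\ell_w(z)=\alpha_w+\beta_wz$. Note that $|z(w)|\le10/9$ and that $z(\cdot)$ is injective on words of length $L$. For words $s,t$ of length $L$ and $\tau=\pm1$, let
$$F_s^\tau(t):=\begin{cases}\tau\ell_s(z(s)),&\text{if }t=s,\\ \tau\ell_{s^{(j)}}(z(t))-H^{j-1}/10,&\text{if $s$ and $t$ first differ in position }j.\end{cases}$$

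**Lemma 3.1 (Properties of the hidden lines)** *Let $s,t$ have length $L$ and let $\tau=\pm1$.*

*(i) $|\alpha_s|,|\beta_s|\le3$ and $|F_s^\tau(t)|\le7$. If $s$ is uniformly distributed, then $\mathbb{E}[\alpha_s]=\mathbb{E}[\beta_s]=0$.*

*(ii) $F_s^\tau(t)\le\tau\ell_s(z(t))$.*

*(iii) Let $w=t^{(j-1)}$ with $1\le j\le L$. There are a letter $r\ne t_j$ and a number $U$, depending only on $(w,t,\tau)$, such that*
$$F_s^\tau(t)+H^L\mathbb 1_{\{s=t\}}\le U$$
*for all $s$ beginning with $w$, and $F^\tau_s(t)=U$ for all $s$ beginning with $wr$.*

**Proof.** Part (i). For every word $w$,
$$|\beta_w|\le2\sum_{j\ge1}100^{1-j}\le3,\qquad|\alpha_w|\le1+3\sum_{j\ge2}100^{1-j}\le3.$$
The bound on $F_s^\tau$ follows. Since the three lines sum to zero, the $j$th term of $\ell_s$ has mean zero given $s^{(j-1)}$.

Part (ii). Suppose that $s$ and $t$ agree in their first $j-1$ positions. For $i>j$ we have $|z(t)-z(s^{(i-1)})|\le\frac{20}9\,10^{1-j}$. So the $i$th term of $\ell_s(z(t))$ has absolute value at most $5H^{i-1}10^{i-j}$. Summing over $i>j$ gives
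$$|\ell_s(z(t))-\ell_{s^{(j)}}(z(t))|\le\tfrac5{99}H^{j-1}\le\tfrac1{10}H^{j-1},\tag{3.6}$$
which proves the claim.

Part (iii). The number $y:=10^{j-1}(z(t)-z(w))$ satisfies $|y-t_j|\le1/9$. Let $r$ maximize $\tau q_r(y)$. By (3.5), $r\ne t_j$. Put
$$U:=\tau\ell_w(z(t))+H^{j-1}\big(\tau q_r(y)-\tfrac1{10}\big).$$
Let $s$ begin with $w$. If $s_j\ne t_j$, then $F_s^\tau(t)$ is this expression with $s_j$ in place of $r$. It is therefore at most $U$, with equality when $s_j=r$. If $s_j=t_j$, then (ii) and (3.6) give
$$F_s^\tau(t)+H^L\le\tau\ell_w(z(t))+H^{j-1}\big(\tau q_{t_j}(y)+\tfrac1{10}+H\big),$$
and the right-hand side is less than $U$ by (3.5). ■

Part (iii) says that the largest value which is still possible at $t$ is attained whenever the next letter of $s$ equals one particular letter. This holds at every $t$ extending the known prefix, so the choice of $\varphi$ will not matter.

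### 3.2 Construction of the instances

Let $k\ge3$, $\delta\in(0,1]$ and $\bar m:=\lfloor(k+30)/33\rfloor$. Then $\max\{1,k/66\}\le\bar m\le k$. Fix an integer $m$ with $1\le m\le\bar m$, and put
$$M:=16m-15,\qquad d:=m+2M\le k,\qquad\rho:=\min\Big\{\frac1{16},\frac1{300\,\delta\sqrt{mL}}\Big\}.$$
Choose $\lfloor k/d\rfloor$ disjoint *blocks* of $d$ coordinates. Split each block into $m$ *centres* and $M$ ordered *pairs*. Let $n$ be the total number of centres, so that $k/66\le n\le k$. Let $X=[0,1]^n$, with one variable $x_a$ for each centre $a$.

A *triple* $g=(a,b,b')$ consists of a centre $a$ and a pair $(b,b')$ from the same block. There are $nM$ triples. To each we attach a word $s_g$ of length $L$ and an affine function $\pi_g:X\to[0,1]$. The words are independent and uniformly distributed. The family $(\pi_g)$ will be chosen later, independently of the words.

For $u\ne0$ write $[u]:=\sqrt k\,u/\|u\|$. The set $\Xi$ consists of three kinds of points.

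1. The points $\pm\sqrt{(1-\delta)k}\,e_i$, $i=1,\dots,k$. At these, $f:=0$.
2. The points $\pm[e_i]$, $i=1,\dots,k$, and $\pm[e_b\pm e_{b'}]$ for all pairs $(b,b')$. At these, $f:=1/2$.
3. The points $\pm[u_g^\tau(t)]$, where $u_g^\tau(t):=e_a+\tau(z(t)e_b+e_{b'})$, for all triples $g=(a,b,b')$, signs $\tau$ and words $t$ of length $L$. At these,
$$f\big(x,\pm[u_g^\tau(t)]\big):=\frac12+\frac{2\rho}{2+z(t)^2}\Big(F^\tau_{s_g}(t)+H^L\pi_g(x)\mathbb 1_{\{t=s_g\}}\Big).\tag{3.7}$$

A point of the third kind determines $(g,\tau,t)$, so $f$ is well defined. The set $\Xi$ does not depend on the random data, and we fix an ordering of it. By Lemma 3.1 (i) and $\rho\le1/16$, Assumption 2.1 holds with $P_0$ uniform on the points of the first kind.

**Lemma 3.2 (Bounds on the worst-case expectation)**

*(i) Let $\mathcal G$ be a set of pairwise disjoint triples. There is $P\in\mathscr P(\Xi)$ with $\mathbb{E}_P[\xi]=0$, $\mathbb{E}_P[\xi\xi^T]=I$ and*
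$$\mathbb{E}_P[f(x,\xi)]=\frac12+\frac{4\rho H^L}{5k}\sum_{g\in\mathcal G}\pi_g(x)\qquad\text{for all }x\in X.$$

*(ii) With probability at least $0.97$ over the words,*
$$v(x)\le\frac12+\frac{\rho H^L}{3000\,m}$$
*at every $x\in X$ where all the functions $\pi_g$ vanish.*

**Proof.** Part (i). For $g=(a,b,b')\in\mathcal G$, let $z=z(s_g)$, $u^\pm=u_g^{\pm1}(s_g)$ and $u^0=e_b-\operatorname{sgn}(z)e_{b'}$, where $\operatorname{sgn}0:=1$. Then
$$u^+(u^+)^T+u^-(u^-)^T+2|z|\,u^0(u^0)^T=2e_ae_a^T+(2z^2+2|z|)e_be_b^T+(2+2|z|)e_{b'}e_{b'}^T.$$
The coefficients on the right are at most $5$. Divide by $5$, sum over $\mathcal G$, and add nonnegative multiples of the matrices $e_ie_i^T$ to obtain an identity $I=\sum_up_uuu^T$ with $p_u\ge0$.

Give mass $p_u\|u\|^2/(2k)$ to each of $[u]$ and $-[u]$. Taking traces shows that the total mass is one, and the moments are as required. Since $\|u^\pm\|^2=2+z^2$, the triple $g$ contributes
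$$\frac{2\rho}{5k}\sum_{\tau=\pm1}\big(\tau\ell_{s_g}(z)+H^L\pi_g(x)\big)=\frac{4\rho H^L}{5k}\pi_g(x)$$
to $\mathbb{E}_P[f(x,\xi)]-1/2$.

Part (ii). Define $A\in\mathcal S^k$ by $A_{ab}=A_{ba}=\rho\beta_{s_g}$ and $A_{ab'}=A_{b'a}=\rho\alpha_{s_g}$ for each triple $g=(a,b,b')$, with all other entries zero. Let $A_j$ be its restriction to the $j$th block, and put $R:=1/(2\delta)$. Let $Q$ be the diagonal matrix with entries $(\|A_j\|-R)_+$ on the $j$th block and zero outside the blocks. Then
$$\Lambda:=(RI+A+Q)/k\succeq0,\qquad\operatorname{tr}\Lambda=R+Z,\qquad Z:=\operatorname{tr}Q/k.$$

Suppose that all $\pi_g(x)$ vanish. For $u=u_g^\tau(t)$ we have $u^TAu=2\rho\tau\ell_{s_g}(z(t))$. Lemma 3.1 (ii) therefore gives $f(x,\xi)\le\frac12+\xi^TA\xi/k$ at points of the third kind. The same holds at points of the second kind, where $\xi^TA\xi=0$. For both kinds it follows that
$$f(x,\xi)-\xi^T\Lambda\xi\le\tfrac12-R.\tag{3.8}$$
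At points of the first kind, the left-hand side is at most $-(1-\delta)R=\frac12-R$. Hence $v(x)\le h(x,\Lambda)\le\frac12+Z$.

It remains to estimate $Z$. For a unit vector $u$,
$$u^TA_ju=\sum_g2\rho u_a(\beta_{s_g}u_b+\alpha_{s_g}u_{b'}),$$
where $g$ runs over the triples of the block. The terms are independent and have mean zero. They are bounded in absolute value by the numbers $6\rho|u_a|(|u_b|+|u_{b'}|)$, whose squares sum to at most
$$72\rho^2\Big(\sum_au_a^2\Big)\Big(\sum_{(b,b')}(u_b^2+u_{b'}^2)\Big)\le18\rho^2.$$
By Hoeffding's inequality, $\operatorname{Prob}(|u^TA_ju|\ge R/2)\le2e^{-R^2/(144\rho^2)}\le2e^{-156mL}$.

The unit sphere of $\mathbb{R}^d$ has a $\frac14$-net of at most $9^d$ points, and $\|A_j\|\le2\max_u|u^TA_ju|$ over this net [19, Chapter 4]. Also $\|A_j\|\le3\rho d$ always, and $d\le33m$. Consequently
$$\mathbb{E}[Z]\le198\,\rho m\,9^{33m}e^{-156mL}\le10^{-5}\rho H^L/m.$$
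The last step uses $\ln(198\cdot10^5)+2\ln m+33m\ln9+L\ln1000\le100\,mL$. Markov's inequality completes the proof. ■

### 3.3 Information carried by a call

**Lemma 3.3 (Simulation of the oracle)** *Fix a deterministic method which makes at most $T$ calls. The answers can be produced by a procedure which reads each word $s_g$ from left to right, and which looks at $\pi_g$ only after reading all of $s_g$. Call $g$ opened once $s_g$ has been read completely. The expected number of opened triples is at most $3T/L$.*

**Proof.** Let $w_g$ be the part of $s_g$ read so far. Call a point $\pm[u_g^\tau(t)]$ *unsettled* if $|w_g|<L$ and $w_g$ is a prefix of $t$. All other points of $\Xi$ are *settled*. At a settled point, $f(\cdot,\xi)$ is determined by the data available to the procedure.

Given a call $(x,\varphi)$, put $\bar f(\xi):=f(x,\xi)$ at settled points. At unsettled points put
$$\bar f\big(\pm[u_g^\tau(t)]\big):=\frac12+\frac{2\rho U}{2+z(t)^2},$$
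where $U$ is given by Lemma 3.1 (iii) for $(w_g,t,\tau)$. Then $\bar f\ge f(x,\cdot)$ on $\Xi$.

Let $\hat\xi$ be the first maximizer of $\bar f-\varphi$. If $\bar f(\hat\xi)=f(x,\hat\xi)$, then $\hat\xi$ is the correct answer. Indeed, $\bar f-\varphi$ and $f(x,\cdot)-\varphi$ then have the same maximum, and each maximizer of the latter maximizes the former.

If $\hat\xi$ is settled, the procedure returns it. Otherwise $\hat\xi=\pm[u_g^\tau(t)]$, and the procedure reads the next letter of $s_g$. If this is the letter $r$ of Lemma 3.1 (iii), then $\hat\xi$ becomes settled with $f(x,\hat\xi)=\bar f(\hat\xi)$, and it is returned. If not, the procedure recomputes $\bar f$ and $\hat\xi$ and repeats.

Given everything seen earlier, each new letter is uniformly distributed, so it ends the call with probability at least $1/3$. At most $3T$ letters are therefore read in expectation. Every opened triple accounts for $L$ of them. ■

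### 3.4 Optimal solution and optimal value

We can now prove the lower bounds. The definition of $\rho$ and the inequality $\sqrt L\le2^L$ give
$$\frac{\rho H^L}{400}\ge\frac{\epsilon_0^L}{\max\{1,\delta\sqrt m\}}.\tag{3.9}$$

**Theorem 3.1 (Lower bound for finding a decision)** *Let $k\ge3$, $\delta\in[0,1]$ and $0<\epsilon\le\epsilon_0$. Then*
$$T^*(k,\delta,\epsilon)\ge c\,\Gamma(k,\delta,\epsilon).$$
*The bound holds already for instances in which $X$ is a cube, $f$ is affine in $x$, and $\Xi$ is a fixed set of at most $6k^2/\epsilon$ points.*

**Proof.** Raising $\delta$ to $k^{-1/2}$ shrinks the class of instances and changes $\Gamma$ by a factor of at most two. So we may assume $\delta\ge k^{-1/2}$.

For each centre $a$, choose a triple $g(a)$ with centre $a$ and a bit $\sigma_a\in\{0,1\}$, all uniformly and independently. Put $\pi_{g(a)}(x):=|x_a-\sigma_a|$, which is affine on $X$, and let all other $\pi_g$ be zero.

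Consider a deterministic method with $T\le nML/3072$ calls and output $\hat x$. We claim that
$$\operatorname{Prob}\big(v(\hat x)-\vartheta>\rho H^L/400\big)>1/3.\tag{3.10}$$
By averaging over its internal randomness, a randomized method then has an error this large, with probability greater than $1/3$, on some fixed instance.

Step 1. We bound the number of centres $a$ for which $g(a)$ is opened. Fix $a$, and condition on all words and on the choices made for the other centres. Run the procedure of Lemma 3.3 with $\pi_g=0$ for all triples with centre $a$. This run does not depend on $g(a)$, and the true run agrees with it until $g(a)$ is opened. Hence $g(a)$ is among the first $\lfloor M/32\rfloor$ opened triples with centre $a$ with probability at most $1/32$.

Let $N_a$ be the number of triples with centre $a$ opened in the true run. By Markov's inequality,
$$\operatorname{Prob}(g(a)\text{ is opened})\le\frac1{32}+\frac{32\,\mathbb{E}[N_a]}M.$$
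By Lemma 3.3, these probabilities sum to at most $n/32+96T/(ML)\le n/16$.

Step 2. The probability that $g(a)$ shares its pair with some other $g(a')$ is at most $(m-1)/M\le1/16$. Let $J$ be the set of centres $a$ for which $g(a)$ is unopened and does not share its pair in this way. Then $\mathbb{E}[n-|J|]\le n/8$, so $|J|\ge n/2$ with probability at least $3/4$.

Condition on the words, on all triples $g(a)$, and on the bits seen by the procedure. This fixes $\hat x$ and $J$, while the bits $\sigma_a$, $a\in J$, remain independent and uniform. Flipping all these bits changes $Y:=\sum_{a\in J}|\hat x_a-\sigma_a|$ into $|J|-Y$. Thus $\operatorname{Prob}(Y\ge n/4)\ge3/8$.

Apply Lemma 3.2 (i) at $\hat x$ with $\mathcal G=\{g(a):a\in J\}$, and Lemma 3.2 (ii) at $x=\sigma$. With probability at least $3/8-0.03>1/3$,
$$v(\hat x)-\vartheta\ge\rho H^L\Big(\frac n{5k}-\frac1{3000}\Big)\ge\rho H^L\Big(\frac1{330}-\frac1{3000}\Big)>\frac{\rho H^L}{400}.$$
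This proves (3.10).

Step 3. Since $n\ge k/66$ and $M\ge m$, (3.9) and (3.10) show that
$$T^*(k,\delta,\epsilon)\ge c\,kmL\qquad\text{whenever }\epsilon\max\{1,\delta\sqrt m\}\le\epsilon_0^L.\tag{3.11}$$
Put $\nu:=\epsilon\sqrt{1+k\delta^2}$, so that $\Gamma=k^2\ln(1+\nu^{-2})$.

If $\nu\le\epsilon_0$, take $m=\bar m$ and $L=\lfloor\ln\nu/\ln\epsilon_0\rfloor\ge1$. Then (3.11) applies, and $kmL\ge ck^2\ln(1/\nu)\ge c\Gamma$.

If $\nu>\epsilon_0$, take $L=1$ and $m=\min\{\bar m,\lfloor\epsilon_0^2/(\delta\epsilon)^2\rfloor\}\ge1$. Again (3.11) applies, and
$$\Gamma\le\frac{k^2}{\nu^2}\le\min\Big\{\frac{k^2}{\epsilon_0^2},\frac k{\delta^2\epsilon^2}\Big\}\le\frac{66\,km}{\epsilon_0^2}.$$

In both cases $3^L\le1/\epsilon$, so $N\le6k+4\cdot3^LnM\le6k^2/\epsilon$. ■

These instances have a number of decision variables proportional to $k$. At high accuracy, no decision variables are needed.

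**Theorem 3.2 (Lower bound for one worst-case expectation)** *Let $k\ge3$, $\delta\in[0,1]$ and $0<\epsilon\le\epsilon_0/k^2$. Suppose that a method estimates $\vartheta$ to within $\epsilon$, with probability at least $2/3$, whenever Assumption 2.1 holds and $f$ does not depend on $x$. Then it needs at least $ck^2\ln(1/\epsilon)$ calls in the worst case.*

**Proof.** It suffices to treat $\delta=1$. Take $m=\bar m$ and $L=\lfloor\ln(\epsilon k^{3/2})/\ln\epsilon_0\rfloor\ge1$. Since $\epsilon k^{3/2}\le\epsilon^{1/4}$, we have $L\ge c\ln(1/\epsilon)$. By (3.9), $\epsilon\le\rho H^L/(400k)$.

Choose a triple $g^*$ and a bit $\sigma$ uniformly and independently. Put $\pi_{g^*}\equiv\sigma$, and let all other $\pi_g$ be zero. By Lemma 3.2 and $m\ge k/66$, with probability at least $0.97$ the optimal values for $\sigma=0$ and $\sigma=1$ differ by at least $3\rho H^L/(5k)>2\epsilon$.

Fix a deterministic method with $T\le nML/30$ calls. Its run for $\sigma=0$ does not depend on $g^*$, so by Lemma 3.3 it opens $g^*$ with probability at most $0.1$. If $g^*$ is not opened, the output is the same for both values of $\sigma$. The method therefore fails with probability at least $(0.97-0.1)/2>1/3$. Averaging extends this to randomized methods, and $nML\ge ck^2\ln(1/\epsilon)$. ■

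Two comments are in order.

First, by Helly's theorem, some $n+k(k+1)/2+1$ scenarios already determine the optimal value of the dual problem. Theorem 3.1 exceeds this number by an unbounded factor as $\epsilon\to0$. It therefore cannot be obtained by counting the atoms of a worst-case distribution.

Second, the direct method [21, Algorithm 4.1] reads all $N$ values of the loss in each iteration, so its iterations are not single calls. Theorem 3.2 describes the worst-case cost of solving its inner maximization problem by column generation instead.

## 4 Cutting plane methods which attain the bound

We use three methods, according to the sizes of $\delta$ and $\epsilon$. A Lagrangian call at $(x^t,\Lambda^t)$ with answer $\zeta_t$ provides the affine function
$$\Upsilon_t(x,\Lambda):=f(x^t,\zeta_t)+\nabla_xf(x^t,\zeta_t)^T(x-x^t)-\zeta_t^T\Lambda\zeta_t+\operatorname{tr}\Lambda.$$
It satisfies $\Upsilon_t\le h$, with equality at $(x^t,\Lambda^t)$. Each method returns the point with the smallest value of $h$ among its calls. By weak duality, it suffices to show that this value is at most $\vartheta+\epsilon$.

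The first two methods rely on Grünbaum's theorem [10]: a half-space whose boundary passes through the centre of gravity of a convex body contains at most a fraction $1-1/e$ of its volume.

### 4.1 Absence of a Slater margin

When $\delta=0$, the multipliers may be unbounded. The classical centre of gravity method (see [16]) still applies, provided that the initial body is adapted to $\Xi$.

The argument covers any system of matrix moment equalities and inequalities. Write the system as $\mathbb{E}_P[\Psi(\xi)]\in\mathcal K$, where $\Psi$ takes values in a Euclidean space of dimension $D$, and $\mathcal K$ is a product of zero cones and negative semidefinite cones. The multipliers lie in the polar cone $\mathcal K^\circ$, which has nonempty interior. Here $h(x,\Lambda)=\max_\xi\{f(x,\xi)-\Lambda\circ\Psi(\xi)\}$, and Lagrangian calls and the functions $\Upsilon_t$ are defined accordingly.

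**Proposition 4.1 (A bound without constraint qualification)** *Let $\Xi$ be finite, let the ambiguity set be nonempty, and let Assumption 2.1 (a)–(b) hold. For $0<\epsilon\le1$, a point with $h\le\vartheta+\epsilon$ can be found with $\lceil3(n+D)\ln(4/\epsilon)\rceil$ Lagrangian calls.*

**Proof.** For $R>0$, the minimax theorem gives
$$\min_{\Lambda\in\mathcal K^\circ,\ \|\Lambda\|_F\le R}h(x,\Lambda)=\max_{P\in\mathscr P(\Xi)}\big\{\mathbb{E}_P[f(x,\xi)]-R\operatorname{dist}(\mathbb{E}_P[\Psi],\mathcal K)\big\}.$$
A maximizer satisfies $\operatorname{dist}(\mathbb{E}_P[\Psi],\mathcal K)\le1/R$. By compactness, we can choose $R$, independently of $f$, so that every such $P$ is within $\ell_1$ distance $\epsilon/2$ of the ambiguity set. The displayed value is then at most $v(x)+\epsilon/2$.

Let $y^*$ minimize $h$ over $x\in X$ and these multipliers. Then $h(y^*)\le\vartheta+\epsilon/2$. Also $h(y^*)\le h(x,0)\le1$, so $y^*$ belongs to the known convex body
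$$K:=X\times\{\Lambda\in\mathcal K^\circ:\ \|\Lambda\|_F\le R,\ \Lambda\circ\Psi(\xi)\ge-1\ \text{for all }\xi\in\Xi\}.$$
On $K$ we have $0\le h\le2$. Thus $h\le\vartheta+\epsilon$ on $K':=(1-\epsilon/4)y^*+(\epsilon/4)K$.

Starting from $K$, call the oracle at the centre of gravity and retain the part where $\Upsilon_t\le h(x^t,\Lambda^t)$. If the first $T$ values all exceed $\vartheta+\epsilon$, then no $\Upsilon_t$ is constant and $K'$ survives. Hence $(\epsilon/4)^{n+D}\le(1-1/e)^T$, which forces $T<3(n+D)\ln(4/\epsilon)$. ■

### 4.2 Positive margin and high accuracy

The usual volume argument yields the factor $\ln(1/\epsilon)$, which is too large when $k\delta^2\epsilon^2$ is near one. To improve it, we measure the set of multipliers which respect the cuts actually generated. This set can be much larger than the set of nearly optimal multipliers. Estimating the volume of an intersection of few slabs through Gaussian measure is an idea used by Gluskin [9].

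**Algorithm 4.1 (Centre of gravity method in a nuclear norm ball)** Put $K_0:=X\times\{\Lambda\in\mathcal S^k:\|\Lambda\|_*\le3/\delta\}$. For $t=1,2,\dots$, proceed as follows.

Step 1. Let $(x^t,\Lambda^t)$ be the centre of gravity of $K_{t-1}$.

Step 2. If $\Lambda^t\not\succeq0$, choose $\zeta_t\in\mathbb{R}^k$ with $\zeta_t^T\Lambda^t\zeta_t<0$. Let $K_t$ be the part of $K_{t-1}$ where $\zeta_t^T\Lambda\zeta_t\ge\zeta_t^T\Lambda^t\zeta_t$.

Step 3. Otherwise make a Lagrangian call at $(x^t,\Lambda^t)$, with answer $\zeta_t$. Let $K_t$ be the part of $K_{t-1}$ where $\Upsilon_t\le h(x^t,\Lambda^t)$.

**Proposition 4.2 (Complexity of Algorithm 4.1)** *Let Assumption 2.1 hold with $\delta>0$, and let $0<\epsilon\le1$ and $k\delta^2\epsilon^2\le1$. Algorithm 4.1 makes a call with $h\le\vartheta+\epsilon$ within*
$$C\Big(n\ln\frac3\epsilon+k^2\ln\frac2{k\delta^2\epsilon^2}\Big)$$
*iterations.*

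**Proof.** Suppose that no such call occurs in $T$ iterations. Put $\theta:=\epsilon/3$, $D:=k(k+1)/2$ and
$$\mathcal A:=\big\{\Delta\in\mathcal S^k:\ \|\Delta\|_*\le1/\delta,\ |\operatorname{tr}\Delta|\le\theta,\ |\zeta_t^T\Delta\zeta_t|\le\theta\|\zeta_t\|^2/k\ \text{for }t\le T\big\}.$$

Step 1. Take $(x^*,\Lambda^*)$ from Lemma 2.1. Let $x\in(1-\theta)x^*+\theta X$ and $\Lambda\in\Lambda^*+(\theta/k)I+\mathcal A$. Then
$$\|\Lambda\|_*\le3/\delta,\qquad\operatorname{tr}\Lambda\le\operatorname{tr}\Lambda^*+2\theta,\qquad\zeta_t^T\Lambda\zeta_t\ge\zeta_t^T\Lambda^*\zeta_t\ge0\quad(t\le T).$$
Moreover $f(x,\cdot)\le f(x^*,\cdot)+\theta$, so $\Upsilon_t(x,\Lambda)\le\vartheta+3\theta$ for every call. Thus $(x,\Lambda)\in K_T$, and
$$\theta^n\operatorname{vol}(X)\operatorname{vol}(\mathcal A)\le(1-1/e)^T\operatorname{vol}(K_0).\tag{4.12}$$

Step 2. Let $G$ be a standard Gaussian element of $(\mathcal S^k,\|\cdot\|_F)$, and put $\Delta:=\theta G/(2k)$. Each of the $T+1$ slab conditions in $\mathcal A$ allows at least two standard deviations, so it holds with probability at least $0.95$. Since $\mathbb{E}\|\Delta\|_*\le\theta\sqrt k/2\le1/(2\delta)$, the norm condition holds with probability at least $1/2$.

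The Khatri–Šidák inequality [12, 17] states that the centred Gaussian measure of the intersection of a symmetric convex set and a symmetric slab is at least the product of their measures. Hence $\operatorname{Prob}(\Delta\in\mathcal A)\ge0.95^{T+1}/2$. The density of $\Delta$ is at most $(k/\theta)^D$, so
$$\operatorname{vol}(\mathcal A)\ge\tfrac12\,0.95^{T+1}(\theta/k)^D.$$

Step 3. Let $\mathcal B_*$ and $\mathcal B_F$ be the unit balls of the nuclear and Frobenius norms. Urysohn's inequality [2] gives
$$\Big(\frac{\operatorname{vol}\mathcal B_*}{\operatorname{vol}\mathcal B_F}\Big)^{1/D}\le\frac{\mathbb{E}\|G\|}{\mathbb{E}\|G\|_F}.$$
Together with the standard bounds $\mathbb{E}\|G\|\le2\sqrt k$, $\mathbb{E}\|G\|_F\ge\sqrt D/2$ and $(\operatorname{vol}\mathcal B_F)^{1/D}\le\sqrt{2\pi e/D}$, this yields $(\operatorname{vol}\mathcal B_*)^{1/D}\le34k^{-3/2}$.

Substituting in (4.12), and using $0.95/(1-1/e)>3/2$, we obtain
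$$\Big(\frac32\Big)^T\le3\Big(\frac3\epsilon\Big)^n\Big(\frac{306}{\delta\epsilon\sqrt k}\Big)^D.$$
Taking logarithms completes the proof. ■

### 4.3 Positive margin and low accuracy

Here we use the barrier of Batson, Spielman and Srivastava [3], in the regret form due to Allen-Zhu, Liao and Orecchia [1]. The decision is updated by online gradient descent [22]. A small shift of the multiplier keeps the returned scenarios bounded, so no bound on $\Xi$ is required.

**Algorithm 4.2 (Barrier update of the multiplier)** Put
$$\theta:=\epsilon/12,\quad\eta:=\delta\theta,\quad\kappa:=k+1,\quad\omega:=6\sqrt\kappa/\eta,\quad T:=\lceil12\kappa/\eta^2\rceil.$$
Let $S_0:=0\in\mathcal S^\kappa$ and $x^1\in X$. For $t=1,\dots,T$, proceed as follows.

Step 1. Find $\lambda_t>\lambda_{\max}(S_{t-1})$ such that $U_t:=\omega^2(\lambda_tI-S_{t-1})^{-2}$ has trace one. Let $U_t'$ be its leading $k\times k$ block, and put $\Lambda^t:=U_t'/\delta+(\theta/k)I$.

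Step 2. Make a Lagrangian call at $(x^t,\Lambda^t)$, with answer $\zeta_t$. Put $B_t:=\operatorname{diag}(\zeta_t\zeta_t^T,1)$ and $S_t:=S_{t-1}+B_t$.

Step 3. Let $x^{t+1}$ be the projection of $x^t-\sqrt{k/T}\,\nabla_xf(x^t,\zeta_t)$ onto $X$.

**Proposition 4.3 (Complexity of Algorithm 4.2)** *Let Assumption 2.1 hold with $\delta>0$, and let $0<\epsilon\le1$. One of the $T\le Ck/(\delta\epsilon)^2$ calls of Algorithm 4.2 satisfies $h\le\vartheta+\epsilon$.*

**Proof.** Put $a_t:=U_t\circ B_t\ge0$. Since $\operatorname{tr}U_t=1$,
$$h(x^t,\Lambda^t)=f(x^t,\zeta_t)-\frac{a_t-1}\delta-\frac\theta k\|\zeta_t\|^2+\theta.\tag{4.13}$$
As $h\ge0$ and $f\le1$, we get $a_t+\eta\|\zeta_t\|^2/k\le3$. Thus $a_t\le3$ and $\operatorname{tr}B_t\le3\kappa/\eta$.

Define
$$\Phi(S):=\min_{\lambda>\lambda_{\max}(S)}\{\lambda+\omega^2\operatorname{tr}(\lambda I-S)^{-1}\}\ge\lambda_{\max}(S).$$
For $S=S_{t-1}$ the minimum is attained at $\lambda_t$. Let $W:=(\lambda_tI-S_{t-1})^{-1}$ and $w_t:=W\circ B_t$. By the Cauchy–Schwarz inequality,
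$$w_t\le\sqrt{a_t\operatorname{tr}B_t}/\omega\le\sqrt{3\operatorname{tr}B_t}/\omega\le\sqrt\eta/2\le1/2.$$
Since $0\preceq W^{1/2}B_tW^{1/2}\preceq w_tI$, the matrix $\lambda_tI-S_t$ is positive definite and
$$(\lambda_tI-S_t)^{-1}\preceq W+WB_tW/(1-w_t).$$
Therefore $\Phi(S_t)\le\Phi(S_{t-1})+a_t/(1-w_t)\le\Phi(S_{t-1})+a_t+6w_t$.

Put $\mu:=\lambda_{\max}(S_T)/T$ and $\bar a:=\frac1T\sum_ta_t$. We have $\Phi(0)=2\omega\sqrt\kappa\le\eta T$ and $\sum_tw_t\le T\sqrt{3\kappa\mu}/\omega$. Summing over $t$ gives
$$\mu\le\bar a+\eta+\eta\sqrt{3\mu}\le\bar a+2\eta+\eta\mu.$$
It follows that $\mu\le8$, and then that $\mu\le\bar a+10\eta$.

Take $(x^*,\Lambda^*)$ from Lemma 2.1. The matrix $\operatorname{diag}(\delta\Lambda^*,1-\delta\operatorname{tr}\Lambda^*)$ is positive semidefinite with trace one. Its inner product with $S_T/T$ is at most $\mu$, so
$$\frac1T\sum_t(\zeta_t^T\Lambda^*\zeta_t-\operatorname{tr}\Lambda^*)\le\frac{\mu-1}\delta\le\frac{\bar a-1}\delta+10\theta.$$
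With step size $s=\sqrt{k/T}$, the usual telescoping of $\|x^t-x^*\|^2$ gives
$$\sum_t\big(f(x^t,\zeta_t)-f(x^*,\zeta_t)\big)\le\frac k{2s}+\frac{sT}2=\sqrt{kT}\le\theta T.$$
Averaging (4.13) now yields $\frac1T\sum_th(x^t,\Lambda^t)\le h(x^*,\Lambda^*)+12\theta=\vartheta+\epsilon$. ■

### 4.4 The optimal number of cuts

**Theorem 4.1 (Complexity under a covariance constraint)** *There are absolute constants $c,C>0$ such that, for all $k\ge3$, $\delta\in[0,1]$ and $0<\epsilon\le\epsilon_0$,*
$$c\,\Gamma(k,\delta,\epsilon)\le T^*(k,\delta,\epsilon)\le C\,\Gamma(k,\delta,\epsilon).$$
*The upper bound is attained by a deterministic method which makes only Lagrangian calls.*

**Proof.** The lower bound is Theorem 3.1. If $k\delta^2\le1$, then $\Gamma\ge k^2\ln(1/\epsilon)$, and Proposition 4.1 gives the upper bound.

Suppose that $k\delta^2>1$, and put $y:=k\delta^2\epsilon^2$. Then $\Gamma\ge k^2\ln(1+1/(2y))$. If $y\le1$, we have $k^2\ln(2/y)\le2\Gamma$ and
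$$n\ln(3/\epsilon)\le k\ln\big(3\sqrt{k/y}\big)\le Ck^2\ln(2/y),$$
so Proposition 4.2 applies. If $y>1$, then $\Gamma\ge k/(4\delta^2\epsilon^2)$, and Proposition 4.3 applies. ■

We finish with two further ambiguity sets:
$$\mathcal P_=:=\{P\in\mathscr P(\Xi):\mathbb{E}_P[\xi]=0,\ \mathbb{E}_P[\xi\xi^T]=I\},\qquad\mathcal P_\gamma:=\{P\in\mathcal P:\|\mathbb{E}_P[\xi]\|^2\le\gamma\},\quad\gamma\ge0.$$
The second is the normalized set of Delage and Ye [7], which is used in the experiments of [21].

**Corollary 4.1 (Mean and covariance constraints)** *Let $k\ge3$ and $0<\epsilon\le\epsilon_0$. Replace $\mathcal P$ by $\mathcal P_=$ or by $\mathcal P_\gamma$, and replace Assumption 2.1 (c) by nonemptiness of that set. The optimal worst-case number of calls lies between $ck^2\ln(1/\epsilon)$ and $Ck^2\ln(1/\epsilon)$. For $\mathcal P_=$, the lower bound persists under the Slater type condition of [21, (2.8)], namely*
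$$(0,I)\in\operatorname{int}\operatorname{conv}\{(\xi,\xi\xi^T):\xi\in\Xi\}.\tag{4.14}$$

**Proof.** By the Schur complement, the mean constraint in $\mathcal P_\gamma$ is a matrix moment inequality of order $k+1$. So Proposition 4.1 applies to both sets with $D\le(k+1)^2$.

Lemma 3.2 yields the same bounds on $v$ for every ambiguity set between $\mathcal P_=$ and $\mathcal P$. The proof of Theorem 3.1 with $\delta=k^{-1/2}$ therefore gives the lower bound.

To obtain (4.14), add the points $\pm\sqrt{2k}\,e_i$ and those points $\pm[e_i\pm e_j]$, $i\ne j$, which are not yet present. Set $f=0$ at the new points. They satisfy (3.8), because $A_{ii}=0$ and $|A_{ij}|\le3/16$, and they are always settled in Lemma 3.3. Hence the lower bound is unaffected.

If (4.14) failed, there would be $(y,W)\ne0$ with $y^T\xi+\xi^TW\xi\ge\operatorname{tr}W$ on $\Xi$. Averaging over the points $\pm[e_i]$ forces equality at each of them, so $y=0$ and $W_{ii}=\operatorname{tr}W/k$. The points $\sqrt{(1-\delta)k}\,e_i$ and $\sqrt{2k}\,e_i$ then give $\operatorname{tr}W=0$. Finally, the points $[e_i\pm e_j]$ give $W_{ij}=0$, a contradiction. ■

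## 5 Conclusion

For normalized convex DRO problems with a covariance constraint, a known finite support and at most $k$ decision variables, (1.3) gives the optimal worst-case number of scenario searches when $k\ge3$ and $\epsilon\le\epsilon_0$. This limits how far the dual cutting plane method of [21] can be improved. The number of cuts can be made independent of the sample size. However, no choice of master problem, stabilization or randomization avoids quadratic growth in $k$ unless the Slater margin is large compared with $1/(\epsilon\sqrt k)$.

The bounds count searches rather than arithmetic operations, and the support in the lower bound is specially constructed. We have not determined the complexity for a typical sample from a fixed continuous distribution. We also leave open the complexity of estimating a single worst-case expectation when $\epsilon>\epsilon_0/k^2$.

## References

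[1] Z. Allen-Zhu, Z. Liao and L. Orecchia, Spectral sparsification and regret minimization beyond matrix multiplicative updates, *Proc. 47th ACM STOC*, 2015.

[2] S. Artstein-Avidan, A. Giannopoulos and V. D. Milman, *Asymptotic geometric analysis, Part I*, AMS, Providence, 2015.

[3] J. Batson, D. A. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, *SIAM J. Comput.*, 41: 1704-1721, 2012.

[4] D. Bertsimas and R. Cory-Wright, On polyhedral and second-order cone decompositions of semidefinite optimization problems, arXiv:1910.03143, 2019.

[5] L. Blumrosen and N. Nisan, On the computational power of demand queries, *SIAM J. Comput.*, 39: 1372-1391, 2009.

[6] G. Braun, C. Guzmán and S. Pokutta, Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory, *IEEE Trans. Inform. Theory*, 63: 4709-4724, 2017.

[7] E. Delage and Y. Ye, Distributionally robust optimization under moment uncertainty with application to data-driven problems, *Oper. Res.*, 58: 595-612, 2010.

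[8] J. Diakonikolas and G. Kornowski, Nearly-tight oracle complexity of packing and covering linear programs, arXiv:2611.30805, 2026.

[9] E. D. Gluskin, Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces, *Math. USSR-Sb.*, 64: 85-96, 1989.

[10] B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, *Pacific J. Math.*, 10: 1257-1261, 1960.

[11] J. E. Kelley, The cutting-plane method for solving convex programs, *J. Soc. Indust. Appl. Math.*, 8: 703-712, 1960.

[12] C. G. Khatri, On certain inequalities for normal distributions and their applications to simultaneous confidence bounds, *Ann. Math. Statist.*, 38: 1853-1867, 1967.

[13] P. Klein and N. E. Young, On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms, *SIAM J. Comput.*, 44: 1154-1172, 2015.

[14] S. Mehrotra and D. Papp, A cutting surface algorithm for semi-infinite convex programming with an application to moment robust optimization, *SIAM J. Optim.*, 24: 1670-1697, 2014.

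[15] A. Mutapcic and S. Boyd, Cutting-set methods for robust convex optimization with pessimizing oracles, *Optim. Methods Softw.*, 24: 381-406, 2009.

[16] A. S. Nemirovski and D. B. Yudin, *Problem complexity and method efficiency in optimization*, Wiley, New York, 1983.

[17] Z. Šidák, Rectangular confidence regions for the means of multivariate normal distributions, *J. Amer. Statist. Assoc.*, 62: 626-633, 1967.

[18] Y. Tian and B. Zeng, A primal perspective on distributionally robust optimization: an investigation on modeling and solution strategies, arXiv:2608.04123, 2026.

[19] R. Vershynin, *High-dimensional probability*, Cambridge University Press, 2018.

[20] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, *Advances in Neural Information Processing Systems*, 29, 2016.

[21] H. Xu, Y. Liu and H. Sun, Distributionally robust optimization with matrix moment constraints: Lagrange duality and cutting plane methods, *Math. Program.*, 169: 489-529, 2018. Numbering refers to the manuscript of January 24, 2017.

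[22] M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, *Proc. 20th ICML*, 2003.
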